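# The cost of factorization-free optimization without constraint qualifications, from quadratic programs to conic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many Jacobian- and Hessian-vector products are needed to reduce the unscaled KKT residual to $\epsilon$ from a nearly feasible point, with no constraint qualification. The constraints are $c(x)\in K$, where $K$ is any closed convex set accessed by projection. Near the feasible set, we assume that the objective is bounded below, the Jacobian is bounded, and second derivatives are bounded and Lipschitz. A regularized SQP method with strongly convex subproblems then needs $O(\epsilon^{-2})$ iterations and $O(\epsilon^{-3})$ products, in any dimension.

No amount of additional smoothness improves the exponent 3. Every deterministic method needs $\Omega(\epsilon^{-3})$ products on some equality-constrained problem with cubic polynomial data, even when started at a global minimizer. In sufficiently high dimension, the same bound holds for randomized methods whose output obeys an arbitrary dimension-independent bound. For such methods it holds both on cubic equality-constrained problems and on linearly constrained nonconvex quadratic programs.

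**Keywords:** Factorization-free method, sequential quadratic programming, regularization, degenerate constraints, oracle complexity

## 1 Introduction

We study the work needed to find an approximate stationary point of

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\ c(x)\in K, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $K$ is nonempty, closed and convex. This covers equality, inequality, second-order cone and semidefinite constraints. Let $J$ be the Jacobian of $c$, let $P$ be the projection onto $K$, and let $L(x,y):=f(x)+c(x)^Ty$. We call $w=(x,y)$ an *$\epsilon$-KKT pair* if

$$\|F(w)\|\le\epsilon,\qquad F(w):=\big(\nabla_xL(x,y),\ c(x)-P(c(x)+y)\big). \tag{2}$$

For $K=\{0\}$, and up to the sign of $y$, this is the stopping test of Arreckx and Orban [1]. Their method is designed for degenerate constraints and uses $J$ only through products with vectors. They prove convergence, but do not bound the number of products, and they leave inequalities to future work. We ask what any method of this kind must pay, and whether the price depends on the type of constraints or on the smoothness of the data.

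A *call* submits $x,s\in\mathbb R^n$ and $y\in\mathbb R^m$, and returns

$$f(x),\quad \nabla f(x),\quad c(x),\quad J(x)s,\quad J(x)^Ty,\quad \nabla^2_{xx}L(x,y)s.$$

A method is *factorization-free* if it knows $K$ and the constants in our assumptions, but learns about $f$ and $c$ only through calls. Its memory and its other computations are unrestricted. Under Assumption 2.1 below, which contains no constraint qualification, we prove three results.

1. For every $K$, $O(\epsilon^{-3})$ calls and projections suffice (Theorem 1).
2. Deterministic methods need $\Omega(\epsilon^{-3})$ calls when $K=\{0\}$, $f$ is a convex quadratic and $c$ is a cubic polynomial (Theorem 2).
3. Randomized methods with bounded output need $\Omega(\epsilon^{-3})$ calls in high dimension, both on cubic equality-constrained problems and on linearly constrained quadratic programs (Theorem 3).

Derivatives of order four and higher vanish in the hard problems, so the lower bounds apply at every order of smoothness. In this sense, general smooth conic programs are no harder than quadratic programs. The lower bounds also hold for the number of successive rounds when calls are made in batches.

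### Related Work

Evaluation complexity for unscaled KKT conditions is studied in [3]. Without a constraint qualification and from a nearly feasible point, the quadratic penalty method needs $\tilde O(\epsilon^{-4})$ first-order evaluations [7]. It needs $\tilde O(\epsilon^{-5/2})$ evaluations if full second derivatives are available [6]. The proximal penalty method of [10] allows inequalities and has complexity $\tilde O(\epsilon^{-4})$ from a feasible point. The Newton-CG augmented Lagrangian method of [8] needs $\tilde O(\epsilon^{-11/2})$ inner iterations. The bound $O(\epsilon^{-3})$ is known for linear constraints [9].

For equality constraints with Lipschitz third derivatives, inserting the Lipschitz constants of the quadratic penalty into the bound of [4] also suggests the exponent 3. That route is closed for inequalities and cones, where the penalty is not twice differentiable. Our method instead keeps two features of [1]: a primal-dual regularized model with a positive definite matrix, and an extrapolation step judged only by its residual. That step is related to the Levenberg–Marquardt step [13].

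Lower bounds based on chains of successively revealed coordinates go back to [14], and were developed for nonconvex problems in [5]. Sharp unconstrained bounds under higher-order smoothness appear in [19], and randomized bounds for Lipschitz Hessians in [18]. An $\Omega(\epsilon^{-2})$ bound on proximal steps that survives higher-order smoothness is proved in [20]. Condition-number-dependent bounds for affine constraints are given in [11].

We borrow the use of path graphs to delay information from [15], and nested squares from examples such as those of [17]. Hiding a direction in Gaussian noise is the idea behind the eigenvector bounds of [16], and our change of measure is a contiguity argument in the sense of Le Cam [12]. What is specific to our constructions is that the chain is carried by the multipliers. This permits polynomial data, and makes the chain insensitive to the infeasibility that (2) tolerates.

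### Notation

Vector norms are Euclidean, and matrices and higher derivatives carry the induced norms. We write $d(x):=c(x)-P(c(x))$, and call $x$ *$\epsilon$-feasible* if $\|d(x)\|\le\epsilon$. Every $\epsilon$-KKT pair has an $\epsilon$-feasible $x$. The normal cone to $K$ at $z$ is $N_K(z)$, and $\tilde O$ hides logarithmic factors.

Section 2 introduces the model and Section 3 the algorithm. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 discusses their scope.

## 2 A primal-dual regularization and a convex model

Fix $\epsilon\in(0,1]$, $M\ge1$ and a starting point $x_0$. Let $\mathcal F$ be the connected component of the $\epsilon$-feasible set that contains $x_0$.

**Assumption 2.1** *We have $\|d(x_0)\|\le\epsilon/4$, and $f\ge f(x_0)-M$ on $\mathcal F$. On every unit ball centered in $\mathcal F$, the norms of $J$, $\nabla^2f$ and $\nabla^2c$ are at most $M$, and $\nabla^2f$ and $\nabla^2c$ are $M$-Lipschitz.*

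Set

$$\delta:=\frac{\epsilon^2}{32M},\qquad \rho:=16M,\qquad \Delta:=\frac{\epsilon}{2M},\qquad \eta:=\frac{\delta}{32},\qquad \Lambda:=\frac{13M^2}{\epsilon}.$$

Our merit function is $\phi(x):=f(x)+\|d(x)\|^2/(2\delta)$. We call $x_k$ *admissible* if $x_k\in\mathcal F$ and $\phi(x_k)\le\phi(x_0)$. At such a point, write $f_k,g_k,c_k,J_k,d_k$ for the values of $f,\nabla f,c,J,d$, and define

$$y_k:=d_k/\delta,\qquad H_k:=\nabla_{xx}^2L(x_k,y_k),\qquad W_k:=\rho I+\rho^{-1}H_k^2 .$$

The model is the $\rho$-strongly convex function

$$\psi_k(s):=f_k+g_k^Ts+\tfrac12s^TW_ks+\delta^{-1}\operatorname{dist}\big(c_k+J_ks-\tfrac12d_k,\,K\big)^2+\tfrac14\delta^{-1}\|d_k\|^2 . \tag{3}$$

With

$$z_k(s):=P\big(c_k+J_ks-\tfrac12d_k\big),\qquad y_k(s):=2\delta^{-1}\big(c_k+J_ks-\tfrac12d_k-z_k(s)\big),$$

we have $y_k(s)\in N_K(z_k(s))$ and

$$\nabla\psi_k(s)=g_k+J_k^Ty_k(s)+\rho s+H_kt_k(s),\qquad t_k(s):=\rho^{-1}H_ks. \tag{4}$$

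Because $c_k-\frac12d_k$ lies between $c_k$ and its projection, $z_k(0)=P(c_k)$, $y_k(0)=y_k$ and $\psi_k(0)=\phi(x_k)$.

When $K=\{0\}$, the equation $\nabla\psi_k(s)=0$ reads

$$\begin{bmatrix}W_k&J_k^T\\J_k&-\frac12\delta I\end{bmatrix}\begin{bmatrix}s\\y_k(s)-y_k\end{bmatrix}=\begin{bmatrix}-\nabla\phi(x_k)\\0\end{bmatrix},$$

which is a quasi-definite system of the form solved in [1]. Our matrix $W_k$ is not meant to approximate $H_k$. It is chosen so that the large term $H_kt_k(s)$ in (4) is the first-order change in $\nabla_xL$ caused by moving from $x_k$ to $x_k+t_k(s)$.

**Lemma 1** *Let Assumption 2.1 hold and let $x_k$ be admissible. Then $\|d_k\|\le3\epsilon/8$ and $\|y_k\|\le12M/\epsilon$. On the unit ball around $x_k$, $\nabla^2_{xx}L(\cdot,y_k)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. If $\|s\|\le\Delta$, then $x_k+s\in\mathcal F$ and $\phi(x_k+s)\le\psi_k(s)$.*

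**Proof.** We have

$$\|d_k\|^2\le2\delta(\phi(x_0)-f_k)\le\epsilon^2/16+2\delta M=\epsilon^2/8.$$

This gives the bounds on $d_k$ and $y_k$, and the claims on the Hessian follow from $M(1+\|y_k\|)\le\Lambda$. The ball of radius $\Delta$ around $x_k$ is $\epsilon$-feasible because $3\epsilon/8+M\Delta\le\epsilon$. It therefore lies in $\mathcal F$.

Let $q:=c(x_k+s)-c_k-J_ks$ and $e:=c_k+J_ks-d_k-z_k(s)$. Then $c(x_k+s)-z_k(s)=d_k+e+q$. Using $\|e+q\|^2\le2\|e\|^2+2\|q\|^2$, we obtain

$$\phi(x_k+s)\le f(x_k+s)+y_k^Tq+\frac{\|q\|^2}{\delta}+\left[\frac{\|d_k\|^2}{2\delta}+y_k^Te+\frac{\|e\|^2}{\delta}\right].$$

The bracket equals $\|e+\frac12d_k\|^2/\delta+\|d_k\|^2/(4\delta)$, which is the sum of the last two terms of (3). Taylor's theorem for $L(\cdot,y_k)$ gives

$$f(x_k+s)+y_k^Tq\le f_k+g_k^Ts+\tfrac12s^TH_ks+\tfrac16\Lambda\|s\|^3 .$$

We have $H_k\preceq\frac12W_k$. Since $\|q\|\le\frac12M\|s\|^2$, we also have

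$$\tfrac16\Lambda\|s\|^3+\delta^{-1}\|q\|^2\le\big(\tfrac{13}{12}M+2M\big)\|s\|^2\le\tfrac14s^TW_ks .$$

Combining these estimates proves the last claim. □

## 3 Main algorithm

Each outer iteration approximately minimizes $\psi_k$ over $\|s\|\le\Delta$. A step that reduces the model enough is accepted. Otherwise, the algorithm turns to the extrapolated pair

$$w_k(s):=\big(x_k+t_k(s),\ y_k(s)\big).$$

**Algorithm 1** Outer iteration

1. Set $k=0$.
2. Perform $\lceil5M/\epsilon\rceil$ iterations of Algorithm 2, and let $s$ be the last iterate.
3. If $\psi_k(s)\le\phi(x_k)-\eta$, set $x_{k+1}=x_k+s$, increase $k$ by one, and go to Step 2.
4. Otherwise, resume Algorithm 2 until an iterate $s_j$ satisfies $\|F(w_k(s_j))\|\le\epsilon$. Return $w_k(s_j)$.

**Algorithm 2** Inner iteration

1. Set $\theta=\epsilon/(3M)$, $s_0=\bar s_0=0$ and $j=0$.
2. Let $s_{j+1}$ be the projection of $\bar s_j-\theta^2\rho^{-1}\nabla\psi_k(\bar s_j)$ onto the ball $\|s\|\le\Delta$.
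3. Set $\bar s_{j+1}=s_{j+1}+\frac{1-\theta}{1+\theta}(s_{j+1}-s_j)$, increase $j$ by one, and go to Step 2.

Each inner iteration, including the test in Step 4 of Algorithm 1, uses a bounded number of calls and projections. Only a bounded number of vectors is stored.

## 4 Convergence and complexity

Assumption 2.1 is in force throughout this section. For admissible $x_k$, let $s^*$ minimize $\psi_k$ over $\|s\|\le\Delta$, and let $\pi_k:=\psi_k(0)-\psi_k(s^*)$.

### 4.1 Convergence of the inner iterations

**Lemma 2** *The inner iterates satisfy $\psi_k(s_j)-\psi_k(s^*)\le2(1-\theta)^j\pi_k$.*

**Proof.** The gradient of $\psi_k$ is Lipschitz with constant $\rho+\Lambda^2/\rho+2M^2/\delta\le\rho/\theta^2$. Algorithm 2 is thus the accelerated projected gradient method for a $\rho$-strongly convex function with a $(\rho/\theta^2)$-Lipschitz gradient. By [2, Theorem 10.42], its error after $j$ steps is at most

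$$(1-\theta)^j\big(\psi_k(s_0)-\psi_k(s^*)+\tfrac12\rho\|s_0-s^*\|^2\big).$$

Strong convexity gives $\frac12\rho\|s^*\|^2\le\pi_k$. □

The next lemma shows that when the model cannot be reduced much, extrapolation solves the problem.

**Lemma 3** *If $\pi_k\le2\eta$, then $\|F(w_k(s^*))\|\le\epsilon/2$.*

**Proof.** Write $t$, $y$ and $z$ for $t_k(s^*)$, $y_k(s^*)$ and $z_k(s^*)$. The function $h:=\delta^{-1}\operatorname{dist}(\cdot,K)^2$ is convex with a $(2/\delta)$-Lipschitz gradient, so

$$h(u')\ge h(u)+\nabla h(u)^T(u'-u)+\tfrac14\delta\|\nabla h(u')-\nabla h(u)\|^2$$

for all $u,u'$. We expand $\psi_k(0)$ about $s^*$ and use the optimality condition $-\nabla\psi_k(s^*)^Ts^*\ge0$ to obtain

$$\tfrac12\rho\|s^*\|^2+\tfrac12\rho\|t\|^2+\tfrac14\delta\|y-y_k\|^2\le\pi_k\le2\eta .$$

Hence $\|s^*\|$ and $\|t\|$ are at most $\epsilon/(64M)$, and $\|y-y_k\|\le\frac12$. In particular $s^*$ is interior to the ball, so $\nabla\psi_k(s^*)=0$. By (4),

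$$\begin{aligned}\nabla_xL(x_k+t,y)=-\rho s^*&+\big[\nabla_xL(x_k+t,y_k)-\nabla_xL(x_k,y_k)-H_kt\big]\\&+\big(J(x_k+t)-J_k\big)^T(y-y_k).\end{aligned}$$

The norm of this vector is at most $\epsilon/4+\frac12\Lambda\|t\|^2+\frac12M\|t\|\le0.26\,\epsilon$.

Since $y\in N_K(z)$, the nonexpansive map $u\mapsto u-P(u+y)$ vanishes at $z$. The second block of $F$ therefore has norm at most

$$\|c(x_k+t)-z\|\le M\|t\|+\|d_k\|+M\|s^*\|\le0.41\,\epsilon .$$

Finally, $0.26^2+0.41^2<1/4$. □

### 4.2 Convergence of the outer iterations

**Theorem 1 (Upper bound)** *Under Assumption 2.1, Algorithm 1 returns an $\epsilon$-KKT pair after at most $2048(M/\epsilon)^2$ accepted steps and $O((M/\epsilon)^3)$ calls and projections. The pair satisfies $\|x-x_0\|+\|y\|=O(M/\epsilon)$. The implied constants are absolute.*

**Proof.** By Lemma 1, an accepted step leads to an admissible point and reduces $\phi$ by at least $\eta$. We have $\phi(x_0)\le f(x_0)+M$, and $\phi\ge f(x_0)-M$ on $\mathcal F$. At most $2M/\eta=2048(M/\epsilon)^2$ steps are therefore accepted. Each execution of Step 2 costs $O(M/\epsilon)$ calls and projections.

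Since $2e^{-5/3}<\frac12$, Lemma 2 shows that Step 2 reduces the model by at least $\pi_k/2$. When Step 4 is reached, we thus have $\pi_k\le2\eta$, and Lemma 3 applies.

On the ball $\|s\|\le\Delta$, we have $\|t_k(s)\|\le\frac12$ and $\|y_k(s)\|\le44M/\epsilon$. The map $s\mapsto F(w_k(s))$ is therefore Lipschitz on that ball, with a constant polynomial in $M/\epsilon$. Lemma 2 and strong convexity give

$$\tfrac12\rho\|s_j-s^*\|^2\le4\eta(1-\theta)^j.$$

Hence Step 4, which is executed only once, ends after $O\big((M/\epsilon)\log(2M/\epsilon)\big)$ inner iterations. The bound on $x-x_0$ follows because each accepted step has length at most $\Delta$. □

If $M$ is unknown, we may run the algorithm with $M=1,2,4,\dots$, stopping each run when it exceeds the bound of Theorem 1. This changes the total cost by a constant factor.

A nearly feasible point can be sought at lower cost. Suppose that $J$ and $\nabla^2c$ are bounded by $M$ on $\mathbb R^n$, and start from any $\bar x$. Apply gradient descent to $\frac12\|d\|^2$ with steplength $1/L_0$, where $L_0:=M(2M+\|d(\bar x)\|)$. While $\|J^Td\|>\epsilon\|d\|$, each step multiplies $\|d\|^2$ by at most $1-\epsilon^2/L_0$. For fixed $M$ and $\bar x$, $\tilde O(\epsilon^{-2})$ steps therefore yield either a point with $\|d\|\le\epsilon/4$ or an approximate infeasible stationary point, meaning one with $\|J^Td\|\le\epsilon\|d\|$.

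## 5 Lower bounds

In this section $x_0=0$. A method works in *rounds*. In each round it makes up to $B$ calls, where $B\ge1$ is arbitrary. Ordinary sequential methods have $B=1$.

### 5.1 Two polynomial chains

Let $0<\epsilon\le1/160$, and set

$$\ell:=20\epsilon,\qquad T:=\left\lfloor\frac1{16\ell^2}\right\rfloor,\qquad N:=\left\lfloor\frac1{32\epsilon}\right\rfloor .$$

Then $\ell\le\frac18$, $\ell\sqrt T\le\frac14$ and $TN\ge10^{-6}\epsilon^{-3}$.

Define $E\in\mathbb R^{3N\times(3N-1)}$ by $(E^Ty)_j=y_j-y_{j+1}$. This matrix is injective, has norm at most 2, and its columns sum to zero. Let $u\in\mathbb R^{3N}$ have its first $N$ entries equal to $N^{-1/2}$ and the others zero. Define $v$ in the same way with the last $N$ entries. Summing entries gives

$$|\alpha-\beta|\le\sqrt3\,\|E\xi+\alpha u-\beta v\|\qquad\text{for all }\xi,\alpha,\beta. \tag{5}$$

Telescoping and the Cauchy–Schwarz inequality give

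$$|u^Ty-v^Ty|=\Big|\sum_{l=0}^{2N-1}N^{-1/2}\sum_{j=1}^N(E^Ty)_{j+l}\Big|\le2N\|E^Ty\|. \tag{6}$$

Both problems have variables $a_i,b_i\in\mathbb R$ and $\xi_i\in\mathbb R^{3N-1}$ for $i=1,\dots,T$, with the convention $a_{T+1}=b_{T+1}=0$. The *cubic chain* has one more variable $\tau$, and is

$$\begin{aligned}\text{minimize}\quad&\tfrac12(1+\tau)^2\\ \text{subject to}\quad&\tfrac13\textstyle\sum_i(a_i^3+b_i^3)-\ell^2(a_1-b_1)-\ell\tau=0,\\&E\xi_i+(a_i^2+b_i^2)\,u-\ell(a_{i+1}-b_{i+1})\,v=0,\qquad i=1,\dots,T.\end{aligned} \tag{7}$$

The *quadratic chain* is

$$\begin{aligned}\text{minimize}\quad&-\ell(a_1+b_1)-\textstyle\sum_ia_ib_i\\ \text{subject to}\quad&E\xi_i+\ell(\tfrac12a_i+2b_i)\,u-\ell(a_{i+1}+b_{i+1})\,v=0,\\&a_i\in[0,\ell],\quad b_i\in[0,\infty),\qquad i=1,\dots,T.\end{aligned} \tag{8}$$

In (8), the bounds are rows of $c$, and $K$ is a product of intervals.

In both problems, $y_i\in\mathbb R^{3N}$ is the multiplier of the constraint containing $\xi_i$. We write $p_i:=u^Ty_i$ and $q_i:=v^Ty_i$. In (7), $y_0$ is the multiplier of the first constraint.

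**Lemma 4** *In both problems, the origin is feasible and the $\epsilon$-feasible set is bounded. The bounds of Assumption 2.1 hold with $M=8$, with the whole $\epsilon$-feasible set in place of $\mathcal F$. In (7), the origin is the only feasible point, and $|\tau|\le\frac13$ at every $\epsilon$-feasible point.*

**Proof.** Consider an $\epsilon$-feasible point of (7). Put $r_i:=a_i^2+b_i^2$ and $\gamma_i:=r_i-\ell(a_{i+1}-b_{i+1})$. By (5), $\|\gamma\|\le\sqrt3\,\epsilon$. Since $r_i\le|\gamma_i|+\ell^2+\frac12r_{i+1}$, we get

$$\|r\|\le2\big(\sqrt3\,\epsilon+\ell^2\sqrt T\big)\le\ell .$$

It follows that

$$\sum_ir_i\le\sqrt T\,\|r\|\le\tfrac14,\qquad\sum_ir_i^{3/2}\le\Big(\sum_ir_i\Big)^{1/2}\|r\|\le\tfrac12\ell .$$

The first constraint now yields $|\tau|\le\frac1{20}+\frac16+\ell|a_1-b_1|\le\frac13$.

Within distance one of such a point, $\|(a,b)\|\le\frac32$. There, direct differentiation gives $\|J\|\le6$, $\|\nabla^2c\|\le4$ and $\|\nabla^3c\|\le2$. Also $f\ge0$, $f(0)=\frac12$ and $\|\nabla^2f\|=1$. At a feasible point $\gamma=0$, which forces $r_T=\dots=r_1=0$, and then $\xi=0$ and $\tau=0$.

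At an $\epsilon$-feasible point of (8), we have $\|a\|\le\frac14+\epsilon$. By (5), the vector with entries $\frac12a_i+2b_i-a_{i+1}-b_{i+1}$ has norm at most $\sqrt3/20$. Hence

$$2\|b\|\le\sqrt3/20+\tfrac32\|a\|+\|b\|,$$

so that $\|b\|\le\frac12$ and $f\ge-1$. Moreover, $\|J\|\le4$ and $\|\nabla^2f\|=1$.

In both problems, $\xi$ is bounded because $E$ is injective. □

The next lemma is the core of the construction. It places no restriction on the size of the multipliers.

**Lemma 5** *Every $\epsilon$-KKT pair of (7) or (8) satisfies $|q_T|\ge\frac14$.*

**Proof.** In both problems $\nabla_{\xi_i}L=E^Ty_i$, so (6) gives

$$|p_i-q_i|\le2N\epsilon\le\tfrac1{16}. \tag{9}$$

*The cubic chain.* Let $\mu:=\ell y_0$ and $q_0:=\mu$. The condition $|\partial_\tau L|=|1+\tau-\mu|\le\epsilon$ and Lemma 4 give $\mu\ge\frac12$. We have

$$\partial_{a_i}L=y_0a_i^2+2p_ia_i-\ell q_{i-1},\qquad\partial_{b_i}L=y_0b_i^2+2p_ib_i+\ell q_{i-1}.$$

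Both quantities are at most $\epsilon$. For every real $\zeta$, we have $y_0\zeta^2+2p_i\zeta\ge-\ell p_i^2/\mu$. Hence, whatever the values of $a_i$ and $b_i$,

$$p_i^2\ge\mu\big(|q_{i-1}|-\tfrac1{20}\big).$$

If $|q_{i-1}|\ge\mu/2$, this gives $|p_i|\ge\sqrt{0.4}\,\mu\ge5\mu/8$, and (9) gives $|q_i|\ge\mu/2$. By induction, $|q_T|\ge\mu/2\ge\frac14$.

*The quadratic chain.* Let $q_0:=1$, and let $\alpha_i$ and $\beta_i$ be the multipliers of the bounds on $a_i$ and $b_i$. With $z:=P(c(x)+y)$, we have $\|c(x)-z\|\le\epsilon$ and $y+c(x)-z\in N_K(z)$. Consequently $b_i\ge-\epsilon$ and $\beta_i\le\epsilon$. For the same reason, either $\alpha_i\le\epsilon$ or $a_i\ge\ell-\epsilon$. The derivatives

$$\partial_{a_i}L=-b_i+\tfrac12\ell p_i-\ell q_{i-1}+\alpha_i,\qquad\partial_{b_i}L=-a_i+2\ell p_i-\ell q_{i-1}+\beta_i$$

are both at least $-\epsilon$. If $\alpha_i\le\epsilon$, the first gives $p_i\ge2q_{i-1}-0.3$. If $a_i\ge\ell-\epsilon$, the second gives $p_i\ge\frac12(q_{i-1}+0.85)$.

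In either case, $q_{i-1}\ge\frac12$ implies $p_i\ge0.675$, and (9) then gives $q_i\ge\frac12$. By induction, $q_T\ge\frac12$. □

We now assign a *level* to each component of $(x,y)$.

- The components $\tau$ and $y_0$ have level 1.
- The components $a_i,b_i,\alpha_i,\beta_i$ have level $(i-1)N+1$.
- The $j$-th components of $\xi_i$ and $y_i$ have level $(i-1)N+1+\min\{\max\{j-N,0\},N\}$.

The top level is $TN+1$, and $q_T$ involves only components of that level. Inspection of (7) and (8) shows the following.

**Chain property.** *Every monomial of $L$ of degree one has level 1. In every monomial of higher degree, the two highest levels among the factors, counted with multiplicity, differ by at most one.*

### 5.2 Deterministic methods

**Theorem 2 (Lower bound, deterministic methods)** *Let $M\ge8$, $0<\epsilon\le1/160$ and $B\ge1$. There are dimensions $n,m=O(B(M/\epsilon)^3)$ with the following property. Every deterministic factorization-free method that uses at most $10^{-9}(M/\epsilon)^3$ rounds fails to return an $\epsilon$-KKT pair on some problem such that*

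- *$K=\{0\}$, $f$ is a nonnegative convex quadratic, and $c$ is a polynomial map of degree three;*
- *Assumption 2.1 holds, and $x_0=0$ is a global minimizer.*

**Proof.** When $K=\{0\}$, multiplying $f$ and $c$ by $M/8$ multiplies $F$ by $M/8$. It therefore suffices to treat $M=8$ and $TN$ rounds, and then replace $\epsilon$ by $8\epsilon/M$.

Let $(\hat f,\hat c)$ be the data of (7). We use $f(x)=\hat f(U^Tx)$ and $c(x)=V\hat c(U^Tx)$, where $U$ and $V$ have orthonormal columns. By Lemma 4, this problem has the stated properties. If $(x,y)$ is an $\epsilon$-KKT pair for it, then $(U^Tx,V^Ty)$ is one for (7).

The chain property has the following consequence for $k\ge1$. If $(\hat x,\hat y)$ vanishes at all levels $\ge k$, then $\nabla\hat f(\hat x)$, $\hat c(\hat x)$ and $\hat J(\hat x)^T\hat y$ vanish at all levels $>k$. So do their derivatives along directions that vanish at all levels $\ge k$.

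We regard the output as a call in round $TN+1$. Once the vectors of round $k$ have been submitted, we choose the columns of $U$ and $V$ of level $k$. We take them orthogonal to the earlier columns and to all vectors submitted so far. This requires only $O(BTN)$ extra dimensions.

In the coordinates of (7), the vectors of round $k$ then vanish at all levels $\ge k$. The answers of that round involve only columns already chosen, so the construction is consistent. The output vanishes at the top level. Hence $q_T=0$, and Lemma 5 shows that the output is not an $\epsilon$-KKT pair. □

### 5.3 Randomized methods

The preceding argument fails for randomized methods. A polynomial has no flat regions, so a random call returns exact information about every level. It also fails for (8), whose set $K$ is not invariant under rotations. We overcome both obstacles by placing the chain at random positions among many coordinates and adding a small amount of noise to all coefficients.

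**Theorem 3 (Lower bound, randomized methods)** *Let $0<\epsilon\le1/320$, $B\ge1$ and $R>0$. Consider either of the following families:*

*(i) $K=\{0\}$, $f$ is quadratic, and $c$ is a polynomial map of degree three;*

*(ii) $K$ is a product of intervals, $f$ is quadratic, and $c$ is linear.*

*There exist $n$, $m$ and $K$ with the following property. For every randomized factorization-free method that uses at most $10^{-7}\epsilon^{-3}$ rounds, some problem in the family satisfies Assumption 2.1 with $M=10$ and $c(0)\in K$, and on that problem the method returns an $\epsilon$-KKT pair with $\|w\|\le R$ with probability at most $\frac12$.*

By Theorem 1, Algorithm 1 meets the restriction $\|w\|\le R$ with $R=O(1/\epsilon)$.

**Proof.** Take the chain (7) for family (i) and the chain (8) for family (ii), built with $2\epsilon$ in place of $\epsilon$. Then $TN\ge10^{-7}\epsilon^{-3}$. We let an integer $D$ tend to infinity. Constants denoted by $C$ may depend on $\epsilon$, $B$ and $R$, but not on $D$ or on the method.

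*Step 1: padding.* Take $D$ variables, and place the variables of the chain among them by a uniformly random injection. For each type of interval occurring in the chain, take a block of $D$ rows constrained to that interval. Place the chain's rows of that type in the block by an independent uniformly random injection, and let the remaining rows be zero.

Add a last block of $D$ equality rows. Its $j$-th row is $x_j$ if position $j$ is unused. If position $j$ is used, the row is zero, and we give it the level of the variable at that position. The resulting set $K$ is not random.

A $2\epsilon$-KKT pair of this padded problem restricts to one of the chain. Its $2\epsilon$-feasible set lies in a ball whose radius $R_0$ does not depend on $D$. The bounds of Lemma 4 hold for it with $M=9$.

*Step 2: noise.* Represent the nonconstant homogeneous parts of $f$ and $c$ by coefficient tensors, without imposing symmetry. We need degrees 1 and 2 for $f$. For $c$, we need degrees 1 to 3 in family (i), and degree 1 in family (ii). Let $S$ be the list of these tensors for the padded problem. The problem given to the method has coefficients

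$$A:=S+\sigma G,\qquad\sigma:=\nu/\sqrt D,$$

where $G$ has independent standard normal entries.

Each tensor has order at most four and dimensions at most $4D$. A union bound over nets of the unit spheres shows that, with probability tending to one, all tensors in $\sigma G$ have norm at most $C\nu$ as multilinear forms. Call this event $\mathcal E$.

Fix $\nu>0$, independent of $D$, so small that the following hold on $\mathcal E$ when $\|x\|\le\max\{R,R_0+2\}$ and $\|y\|\le R$. The noise changes $F$ and $c$ by at most $\epsilon$. It changes $f$, and the derivatives of $f$ and $c$ of order at most three, by at most 1.

On $\mathcal E$, an $\epsilon$-feasible point of norm at most $R_0+1$ is $2\epsilon$-feasible for the padded problem, and so has norm at most $R_0$. The component $\mathcal F$ therefore lies in the $2\epsilon$-feasible set of the padded problem, and Assumption 2.1 holds with $M=10$. By Lemma 5, on $\mathcal E$ every $\epsilon$-KKT pair with $\|w\|\le R$ has $|q_T|\ge\frac14$.

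*Step 3: the information available.* Regard the output as a call in round $TN+1$. Let $X_k$ and $Y_k$ be the spans of the primal and dual vectors submitted in the first $k$ rounds. Let $\Pi_k$ be the orthogonal projector onto the span of the rank-one tensors that have at most one factor outside $X_k$ or $Y_k$, as appropriate, and let $\Pi_0:=0$.

All answers in the first $k$ rounds are determined by $\Pi_kA$. We only help the method by revealing $\Pi_kA$ after round $k$.

Let $\omega_k$ be the largest norm of the projection onto $X_k$ or $Y_k$ of a coordinate vector of level at least $k$. We claim that

$$\sqrt D\,\omega_k\ \text{ is bounded in probability as }D\to\infty,\qquad k=1,\dots,TN+1, \tag{10}$$

uniformly over all methods.

For $k=1$, the spaces $X_1$ and $Y_1$ have bounded dimension and are independent of the positions. Hence $\mathbb E\,\omega_1^2\le C/D$, and (10) follows from Markov's inequality.

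*Step 4: induction.* Assume (10) for some $k\le TN$. Let $S^k$ be obtained from $S$ by deleting the variables and rows of the chain of level $>k$, and treating their positions as unused. Then $S^k$ depends only on the positions of levels $\le k$.

The difference $S-S^k$ has at most $C$ nonzero entries, each of size at most $C$. Each entry has two indices of level at least $k$. This follows from the chain property, and for the last block of rows from the way we assigned their levels.

Consider the rank-one coordinate tensor of such an entry. Split each factor into its components in, and orthogonal to, $X_k$ or $Y_k$. The projector $\Pi_k$ retains only terms with at most one orthogonal component. In every retained term, one of the two factors of level at least $k$ has thus been projected onto $X_k$ or $Y_k$. Therefore

$$\|\Pi_k(S-S^k)\|\le C\omega_k, \tag{11}$$

where the norm is the Euclidean norm of all entries.

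Let $\mathbb P$ be the joint law of the positions, the method's random seed, and the information revealed in the first $k$ rounds. Let $\mathbb Q$ be the corresponding law when $A=S^k+\sigma G$.

Condition on the positions, the seed and the first $i-1$ rounds. Then $\Pi_i$ is determined. Under both laws, the new information $(\Pi_i-\Pi_{i-1})A$ is Gaussian with covariance $\sigma^2I$ on the range of $\Pi_i-\Pi_{i-1}$. The two means differ by $\sigma h_i$, where

$$h_i:=\sigma^{-1}(\Pi_i-\Pi_{i-1})(S-S^k).$$

Hence

$$\log\frac{d\mathbb P}{d\mathbb Q}=\sum_{i=1}^k\Big(\tfrac12\|h_i\|^2+\|h_i\|\zeta_i\Big),$$

where each $\zeta_i$ is standard normal under $\mathbb P$. By (11), $\sum_i\|h_i\|^2\le CD\omega_k^2/\nu^2$. The induction hypothesis now shows that $d\mathbb P/d\mathbb Q$ is bounded in probability under $\mathbb P$.

Under $\mathbb Q$, the spaces $X_{k+1}$ and $Y_{k+1}$ depend only on the seed, the noise and the positions of levels $\le k$. Given these, each position of higher level is uniform over at least $D-C$ values. Thus $\mathbb E_{\mathbb Q}\,\omega_{k+1}^2\le C/D$ for large $D$. For all $\kappa,\kappa'>0$, we obtain

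$$\mathbb P\big(D\omega_{k+1}^2>\kappa'\big)\le\mathbb P\Big(\frac{d\mathbb P}{d\mathbb Q}>\kappa\Big)+\frac{C\kappa}{\kappa'} .$$

Choosing first $\kappa$ and then $\kappa'$ large proves (10) for $k+1$.

*Step 5: conclusion.* An output with $\|w\|\le R$ satisfies $|q_T|\le\sqrt N\,R\,\omega_{TN+1}$. By (10), this bound tends to zero in probability.

For large $D$, Step 2 shows that the probability that $\mathcal E$ occurs and the method succeeds is at most $\frac14$, while $\mathcal E$ has probability at least $\frac12$. For some realization of the problem in $\mathcal E$, the probability of success is therefore at most $\frac12$. □

## 6 Discussion

Theorems 1 and 2 show that the deterministic complexity of factorization-free optimization under Assumption 2.1 is $\Theta((M/\epsilon)^3)$ for $M\ge8$ and small $\epsilon$. The exponent is unchanged if we allow arbitrary convex sets $K$, or if we restrict attention to cubic polynomials with equality constraints. For methods with bounded output, Theorem 3 adds that randomization does not help, even on quadratic programs. This contrasts with unconstrained optimization, where Lipschitz third derivatives improve the exponent for product-based methods from $7/4$ to $5/3$ [4, 19].

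The lower bounds also separate the cost of the nonlinear iteration from that of the linear algebra. Algorithm 1 needs only $O(\epsilon^{-2})$ convex subproblems. Any deterministic method with that many iterations must, in the worst case, spend $\Omega(\epsilon^{-1})$ products per iteration on average. Krylov recycling, quasi-Newton updates and preconditioners built from earlier products cannot avoid this, since they are all allowed in our model. A preconditioner supplied from outside knowledge of the problem is not covered.

Several restrictions should be kept in mind. The hard problems depend on $\epsilon$ and are of high dimension, and the proof of Theorem 3 gives no useful bound on that dimension. The bound on the output in Theorem 3 is needed in our proof because very large multipliers could exploit the noise. Theorem 2 has no such restriction. Our upper bound assumes exact arithmetic and exact Hessian-vector products, and we make no claim about the practical performance of Algorithm 1.

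One natural class lies outside both lower bounds: problems with only equality constraints in which $f$ and $c$ are both quadratic. The proof of Lemma 5 uses either a cubic term or the sign of a multiplier, and we do not know whether the exponent 3 can be improved when neither is present.

## References

[1] S. Arreckx and D. Orban. A regularized factorization-free method for equality-constrained optimization. Cahier du GERAD G–2016–65, 2016, revised 2018.

[2] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[3] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models. *SIAM Journal on Optimization*, 26(2), 2016.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

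[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points, I and II. *Mathematical Programming*, 184, 2020, and 185, 2021.

[6] F. Goyens and G. N. Grapiglia. Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. arXiv:2601.02134, 2026.

[7] G. N. Grapiglia. Worst-case evaluation complexity of a quadratic penalty method for nonconvex optimization. *Optimization Methods and Software*, 38(4), 2023.

[8] C. He, Z. Lu, and T. K. Pong. A Newton-CG based augmented Lagrangian method for finding a second-order stationary point of nonconvex equality constrained optimization with complexity guarantees. *SIAM Journal on Optimization*, 33(3), 2023.

[9] W. Kong, J. G. Melo, and R. D. C. Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. *SIAM Journal on Optimization*, 29(4), 2019.

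[10] Q. Lin, R. Ma, and Y. Xu. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. *Computational Optimization and Applications*, 82, 2022.

[11] W. Liu, Q. Lin, and Y. Xu. First-order methods for affinely constrained composite non-convex non-smooth problems: lower complexity bound and near-optimal methods. Preprint, 2023.

[12] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[13] D. W. Marquardt. An algorithm for least-squares estimation of nonlinear parameters. *Journal of the Society for Industrial and Applied Mathematics*, 11(2), 1963.

[14] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

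[16] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[17] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4), 2000.

[18] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

[19] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[20] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.
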